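# Horizon limits of disturbance-affine scenario MPC for systems with uncertain dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based stochastic MPC can account for uncertain dynamics by optimizing one disturbance-affine policy over many sampled models. We determine how far the prediction horizon of this controller can be increased. Consider a quadratic cost, inactive constraints, bounded i.i.d. disturbances independent of the model, and models within distance $\delta$ of a stabilizable plant with spectral radius $\rho>1$. As $\delta\to0$, there is a critical horizon $(1+o(1))\ln(1/\delta)/\ln\rho$. Below it, the feedback gain is close to the one obtained with the exact model. Above it, suitable model distributions make the gain converge to any prescribed matrix, including destabilizing ones. For scalar plants with an uncertain pole, no adversarial distribution is needed. We compute the limiting closed-loop pole under small uncertainty, and show that a small probability spread over unstable models can make the gain grow linearly with the horizon, even when the true plant is stable. For a class of scalar problems with a nested chance constraint, we also find the exact exponential rate at which disturbance-affine policies fall behind state feedback.

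## I. Introduction

Increasing the prediction horizon is a standard way to obtain stability in Model Predictive Control (MPC). With an exact model and under mild conditions, every sufficiently long horizon is stabilizing [2], [3]. For linear-quadratic problems, the same is true when a single, slightly inaccurate model is used [4]. Disturbances are often handled with disturbance-affine policies, which for known dynamics are equivalent to affine state feedback [5].

Scenario MPC replaces expectations and chance constraints with samples. It has been developed for known dynamics [6], for constant uncertain parameters with a pre-stabilizing feedback [7], and for system matrices that are redrawn at every step [8]. Micheli and Lygeros [1] combine disturbance-affine policies with sampled models that stay constant over the horizon. They give a sample size for a nested, open-loop chance constraint, and leave recursive feasibility to future work. In their analysis, a longer horizon costs only more scenarios.

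Applying one input sequence to several models has known drawbacks. Open-loop min-max MPC can perform poorly or fail to be robustly stabilizing [9], [10]. The work closest to ours is [11], which builds a feedback from the Riccati equation of finitely many models in parallel and gives sufficient conditions for it to stabilize. We are not aware of a result that locates the horizon at which stability is lost, or describes the controller beyond it.

We answer both questions for the controller of [1], with a quadratic cost and disturbances independent of the model. The first three results below concern inactive constraints.

- For every stabilizable plant with spectral radius above one, we find the critical horizon under small uncertainty (Theorems 3 and 4). Beyond it, every gain is the limit for some vanishing uncertainty.
- For a scalar plant with pole $\bar a>1$ and small pole uncertainty of any fixed bounded shape with infinite support, the closed-loop pole drops by $\bar a-1/\bar a$ at each multiple of the critical horizon (Theorem 5).
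- For a fixed pole distribution with density bounded below on its support $[a_-,a_+]$, where $|a_-|\le1<a_+$, the gain at horizon $T$ is $T(a_+-1)^2/(2a_+)+O(\ln T)$ (Theorem 7).
- For scalar plants, under a monotonicity condition on the pole distribution and a symmetry condition on the disturbance, we find the exact growth rate of the smallest state and input bound compatible with the nested chance constraint (Theorem 8).

Thus the open-loop analysis of [1] cannot be extended to a guarantee of stability for all long horizons. Two classical ideas enter the scalar proofs. Robustness to a pole corresponds to a multiple zero of the input, as in input shaping [12]. Steering a family of systems with one input is a polynomial approximation problem [13], to which we apply standard arguments on extremal polynomials [14].

Section II states the problem and Section III collects background. Section IV treats general plants and Section V treats scalar plants. Section VI gives a numerical example, and Section VII concludes.

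## II. Problem formulation

The true plant is
$$x_{k+1}=\bar Ax_k+\bar Bu_k+\eta_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
Predictions use a random model $\vartheta=(A,B)$, constant over the horizon, whose distribution $\mu$ has bounded support. We call $\mu$ *$\delta$-accurate* if $\|[A-\bar A,\ B-\bar B]\|\le\delta$ on its support. The policy and the cost are
$$u_k=\gamma_k+\sum_{l<k}\lambda_{k,l}\eta_l,\qquad J=\sum_{k=0}^{T-1}\big(|x_k|_Q^2+|u_k|_R^2\big)+|x_T|_{Q_f}^2, \tag{1}$$
where $|x|_Q^2=x^\top Qx$. We write the policy as $\boldsymbol u=\Gamma+\Lambda\boldsymbol\eta$. The finite horizon problem of [1] is
$$\min_{\Gamma,\Lambda}\ \mathbb E[J]\quad\text{s.t.}\quad \mathbb P_\vartheta\Big(\mathbb P_{\eta}\big(f(\boldsymbol x_+,\boldsymbol u)\le0\big)\ge1-\varepsilon_1\Big)\ge1-\varepsilon_2, \tag{2}$$
with $\boldsymbol x_+=(x_1,\dots,x_T)$.

The Scenario Program (SP) draws $N$ i.i.d. pairs $(\vartheta^i,\boldsymbol\eta^i)$, replaces $\mathbb E$ by the empirical mean $\hat{\mathbb E}$, and imposes the constraint on each pair. For any nontrivial confidence level, the sample size condition in [1] implies
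$$N\ge d:=mT+mnT(T-1)/2\ge T^2/2 .$$
The following assumption holds throughout.

**Assumption 1.** The pair $(\bar A,\bar B)$ is stabilizable and $Q,R,Q_f\succ0$. The disturbances are i.i.d., bounded and independent of $\vartheta$, with zero mean and nonsingular covariance.

Until Section V-C we omit the constraint. This also describes the constrained controller near the origin, provided that $f$ is continuous, $f(0,0)<0$, and the disturbances are scaled down enough for the given $T$ and $\mu$.

Let $J_\vartheta(x_0,\boldsymbol u)$ be the cost of the disturbance-free trajectory of model $\vartheta$, and put
$$J_\mu=\mathbb E_\vartheta J_\vartheta,\qquad V_T(x_0)=\min_\Gamma J_\mu(x_0,\Gamma).$$
By Assumption 1, $\mathbb E[J]$ is the sum of $J_\mu(x_0,\Gamma)$ and a function of $\Lambda$ alone. The optimal $\Gamma^\star$ therefore minimizes $J_\mu(x_0,\cdot)$, and its first entry has the form $-K_Tx_0$.

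The SP is a linear least squares problem whose first input is unique, since $R\succ0$. By superposition, this input is $-\hat K_Tx_0$ plus a constant. Here $-\hat K_Tx_0$ is the first input of any minimizer $(\hat\Gamma,\hat\Lambda)$ of
$$\hat{\mathbb E}\,J_\vartheta(x_0,\Gamma+\Lambda\boldsymbol\eta). \tag{3}$$
The receding horizon controller based on (2) has closed-loop matrix $\bar A-\bar BK_T$. The one based on the SP, with scenarios drawn once, has closed-loop matrix $\bar A-\bar B\hat K_T$.

Below, $C$ denotes constants independent of $\delta$, $T$ and $N$.

## III. Background: known dynamics and sampled costs

Let $P$ be the stabilizing solution of the Riccati equation of the true plant. Put $S=R+\bar B^\top P\bar B$ and $K_\infty=S^{-1}\bar B^\top P\bar A$. We write $\bar x_k$ for the disturbance-free state of the true plant, and $\bar J,\bar K_T,\bar V_T$ for its finite horizon cost, gain and value.

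We use the following standard facts [15]. The matrix $\bar A-\bar BK_\infty$ is Schur stable, $\bar K_T\to K_\infty$, and $\bar V_T(x_0)\le C|x_0|^2$. Moreover, every input with finite infinite horizon cost satisfies
$$\sum_{k\ge0}\big(|\bar x_k|_Q^2+|u_k|_R^2\big)=|x_0|_P^2+\sum_{k\ge0}|v_k|^2,\qquad v_k:=S^{1/2}(u_k+K_\infty\bar x_k). \tag{4}$$

To pass from (2) to the SP we use the matrix Chernoff inequality [16], as is done for least squares in [17]. It states that if $\psi^i\in\mathbb R^D$ are i.i.d. with $\mathbb E\psi\psi^\top=I$ and $|\psi|^2\le b$, then for $0<\omega\le1$,
$$\mathbb P\big(\|\hat{\mathbb E}\psi\psi^\top-I\|>\omega\big)\le2De^{-\omega^2N/(3b)} .$$

**Lemma 2.** Let $\mathcal F$ be a finite-dimensional space of functions of $\vartheta$ that contains the constants. Suppose $\varphi(\vartheta)^2\le\chi\,\mathbb E\varphi^2$ on the support of $\mu$ for all $\varphi\in\mathcal F$. Let $\mathcal G$ be spanned by the products of elements of $\mathcal F$ with affine functions of $\boldsymbol\eta$. Here $\mu,\mathcal F,\chi$ may vary with $T$.

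If $T\to\infty$ and $N/(\chi T\ln(\chi T))\to\infty$, then for some $\omega\to0$, with probability tending to one,
$$(1-\omega)\mathbb Eg^2\le\hat{\mathbb E}g^2\le(1+\omega)\mathbb Eg^2\qquad\text{for all }g\in\mathcal G. \tag{5}$$
If $\mathcal F$ contains the polynomials of degree at most $T$ in the entries of $\vartheta$, then (5) with $\omega\le1/2$ implies
$$|(\hat K_T-K_T)x_0|_R^2\le J_\mu(0,\hat\Gamma-\Gamma^\star)\le4\omega V_T(x_0). \tag{6}$$

*Proof.* Let $\psi$ be the tensor product of an orthonormal basis of $\mathcal F$ with the vector formed by $1$ and the whitened disturbances. Then $\mathbb E\psi\psi^\top=I$ and $|\psi|^2\le C\chi T$, so also $D=\mathbb E|\psi|^2\le C\chi T$. The Chernoff inequality with $\omega=(\chi T\ln(\chi T)/N)^{1/4}$ gives (5).

Under the additional hypothesis, $J_\vartheta(x_0,\Gamma+\Lambda\boldsymbol\eta)$ is a sum of squares of elements of $\mathcal G$. Its expectation is at least $J_\mu(x_0,\Gamma)$. Comparing $(\hat\Gamma,\hat\Lambda)$ with $(\Gamma^\star,0)$ in (3) gives
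$$J_\mu(x_0,\hat\Gamma)\le\frac{1+\omega}{1-\omega}V_T(x_0)\le(1+4\omega)V_T(x_0).$$
Since $J_\mu(x_0,\hat\Gamma)=V_T(x_0)+J_\mu(0,\hat\Gamma-\Gamma^\star)$, we obtain (6). ∎

## IV. The critical horizon

Let $\rho$ be the spectral radius of $\bar A$, and put $G_T=\sum_{k<T}\|\bar A^k\|$.

### A. Short horizons

A perturbation argument gives a range of horizons that is safe for every distribution.

**Theorem 3.** There are $c,C,T_0>0$, depending only on the plant and the weights, with the following property. If $\mu$ is $\delta$-accurate and $\delta G_T\le c$, then for every $N$ and every sample,
$$\|K_T-\bar K_T\|\le C\sqrt{\delta G_T},\qquad\|\hat K_T-\bar K_T\|\le C\sqrt{\delta G_T}.$$
If also $T\ge T_0$, both gains stabilize the true plant.

*Proof.* Fix a model in the support, $x_0$ and $\boldsymbol u$, and let $x_k$ be its disturbance-free state. The difference $\Delta_k=x_k-\bar x_k$ satisfies
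$$\Delta_{k+1}=\bar A\Delta_k+(A-\bar A)x_k+(B-\bar B)u_k,\qquad\Delta_0=0 .$$
By Young's convolution inequality, $|J_\vartheta^{1/2}-\bar J^{1/2}|\le C\delta G_TJ_\vartheta^{1/2}$. For small $c$ this gives
$$(1-\omega)\bar J\le J_\vartheta\le(1+\omega)\bar J,\qquad\omega=C\delta G_T\le1/2 .$$

Dynamic programming gives $\bar J(x_0,\boldsymbol u)\ge\bar V_T(x_0)+|u_0+\bar K_Tx_0|_R^2$. Apply this in every scenario, and compare the minimizer of (3) with the optimal input of the true plant:
$$(1-\omega)\Big(\bar V_T(x_0)+|(\hat K_T-\bar K_T)x_0|_R^2\Big)\le(1+\omega)\bar V_T(x_0).$$
This proves the bound for $\hat K_T$. The argument for $K_T$ is the same. Stability follows because $\bar K_T\to K_\infty$ and the stabilizing gains form an open set. ∎

### B. Long horizons

Once this range is exceeded, accuracy of the models puts no restriction on the gain.

**Theorem 4.** Suppose $\rho>1$, and let $K\in\mathbb R^{m\times n}$ be arbitrary. For each small $\delta>0$ there is a $\delta$-accurate distribution, uniform on a list of $m+1$ models that includes the true plant, such that
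$$K_T\to K\qquad\text{whenever }\ \delta\to0\ \text{ and }\ \delta\rho^T\to\infty .$$
In the same limit, $\hat K_T\to K$ in probability for any choice of $N\ge d$.

*Proof.* Each additional model will hide a copy of an unstable mode, with an initial condition of our choice. The optimizer has to cancel that mode, and this dictates one component of its first input.

*Step 1: a least-norm problem.* Take an eigenvalue of $\bar A$ of modulus $\rho$. Its eigenvector, or the real and imaginary parts of it, form a real matrix $W$ with $\nu\in\{1,2\}$ independent columns such that $\bar AW=WM$. Here either $M=\pm\rho$, or $M$ is $\rho$ times a rotation without real eigenvectors. In both cases $(M,e)$ is controllable, where $e$ is the first unit vector of $\mathbb R^\nu$.

For $M'$ near $M$ and $y\in\mathbb R^\nu$, consider the scalar sequences $w\in\ell^2$ with
$$\sum_{k\ge0}(M')^{-k-1}e\,w_k=y. \tag{7}$$
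Put $r_k=(M')^{-k-1}e$ and $\Pi(M')=\sum_kr_kr_k^\top\succ0$. The unique solution of least norm is $w_k=r_k^\top\Pi(M')^{-1}y$, and its squared norm is $y^\top\Pi(M')^{-1}y$.

For $M'=M$, the first entry is $w_0=g^\top y$ with $g=\Pi(M)^{-1}M^{-1}e\ne0$. Let $s_i^\top$ be the $i$th row of $S^{1/2}$, and choose $H_i\in\mathbb R^{\nu\times n}$ such that
$$g^\top H_i=s_i^\top(K_\infty-K),\qquad i=1,\dots,m. \tag{8}$$

*Step 2: the models.* For small $h>0$ define
$$D_i=I+hWH_i,\qquad A_i=\big(D_i\bar A+hWe\,s_i^\top K_\infty\big)D_i^{-1},\qquad B_i=D_i\bar B+hWe\,s_i^\top .$$
These models are within $C_0h$ of the true plant for some constant $C_0$. Set $h=\delta/C_0$, and let $\mu$ be uniform on the true plant and these $m$ models.

The matrices $\bar A$, $D_i$ and $D_i^{-1}$ preserve the range of $W$, so $A_i$ does too. Hence $A_iW=WM_i$ with $M_i=M+O(h)$, and $\|M_i^{-1}\|\le(\rho-Ch)^{-1}$.

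For any input, let $v_k^i$ be the $i$th component of $v_k$ in (4). By induction on $k$, the disturbance-free state of model $i$ is
$$x_k^i=D_i\bar x_k+hWy_k^i,\qquad y_{k+1}^i=M_iy_k^i+e\,v_k^i,\qquad y_0^i=-H_ix_0. \tag{9}$$
Fix $x_0$ and a sequence of pairs $(\delta,T)$ as in the statement. Note that $T\to\infty$.

*Step 3: an upper bound on the value.* Let $v^i$ be the least-norm solution of (7) for $M'=M_i$ and $y=H_ix_0$. Apply the input $u_k=-K_\infty\bar x_k+S^{-1/2}v_k$. Then
$$y_k^i=-\sum_{l\ge k}M_i^{k-l-1}e\,v_l^i .$$
The sequences $v,\bar x,u,y^i$ therefore decay geometrically, uniformly in small $h$. By (9), $x^i=\bar x+O(h)$ in $\ell^2$. Using (4) and $\Pi(M_i)\to\Pi(M)$,
$$\limsup V_T(x_0)\le V^\star:=|x_0|_P^2+\sum_{i=1}^m(H_ix_0)^\top\Pi(M)^{-1}H_ix_0. \tag{10}$$

*Step 4: the limit of the optimizers.* Now take the optimal inputs. By (10), they and the states of all $m+1$ models are uniformly bounded. From any subsequence, extract a further one along which each $u_k$ converges to some $u_k^\circ$.

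For fixed $k$, the states of all models converge to the state of the true plant under $u^\circ$. By Fatou's lemma, $u^\circ$ has infinite horizon cost at most $V^\star$. Let $v^\circ$ be the sequence associated with it in (4).

By (9), $hy_T^i$ is bounded. Hence
$$\Big|\sum_{k<T}M_i^{-k-1}e\,v_k^i-H_ix_0\Big|=|M_i^{-T}y_T^i|\le\frac{C}{h(\rho-Ch)^T}\to0 .$$
Indeed, for $T\le1/h$ the denominator is at least a constant times $h\rho^T$. For $T>1/h$ it is at least $h((1+\rho)/2)^{1/h}$.

By dominated convergence, the $i$th component of $v^\circ$ satisfies (7) with $M'=M$ and $y=H_ix_0$. By (4) and (10), the squared norms of these components add up to at most the sum of the $m$ minima. Each component is therefore the least-norm solution. Now (8) gives $v_0^\circ=S^{1/2}(K_\infty-K)x_0$, that is, $u_0^\circ=-Kx_0$. This proves $K_T\to K$.

For the SP, apply Lemma 2 to the space of all functions on the support of $\mu$, with $\chi=m+1$. Since $N\ge T^2/2$ and $V_T(x_0)$ is bounded, (6) gives $\hat K_T-K_T\to0$ in probability. ∎

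Taking $K=0$ gives a controller that in the limit applies no feedback to an unstable plant, although all its models converge to that plant. Neither more scenarios nor a different fixed terminal weight prevents this.

Let $T_c(\delta)$ be the smallest $T\ge T_0$ for which some $\delta$-accurate distribution gives a nonstabilizing $K_T$. For $\rho>1$ we have $G_T\le CT^{n-1}\rho^T$, so Theorems 3 and 4 imply
$$T_c(\delta)=\frac{\ln(1/\delta)}{\ln\rho}+O\big(\ln\ln(1/\delta)\big).$$
If the eigenvalues of modulus $\rho$ are semisimple, then $G_T\le C\rho^T$ and the error term is $O(1)$.

Pre-stabilization, as in [7], removes this limit. Add $-K_0x_k$ to the policy (1), with $\bar A-\bar BK_0$ Schur stable. The proof of Theorem 3 then applies with $\bar A-\bar BK_0$ in the definition of $G_T$, which becomes bounded. For known dynamics this modification does not change the policy class. Under small uncertainty it makes every horizon $T\ge T_0$ stabilizing.

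## V. Scalar systems with an uncertain pole

The distributions in Theorem 4 were designed for the purpose. We now show that instability also occurs for ordinary distributions, using the models
$$x_{k+1}=ax_k+u_k+\eta_k,\qquad a\sim\mu .$$
Without disturbances, the final state is the polynomial
$$p(a)=x_0a^T+u_0a^{T-1}+\dots+u_{T-1}. \tag{11}$$

### A. Small uncertainty

**Theorem 5.** Let $\bar a>1$, and let $\alpha=\bar a-K_\infty$ be the optimal closed-loop pole for known dynamics. Fix an integer $j\ge0$. Let $a=\bar a+\delta\xi$, where $\xi$ has a fixed distribution on $[-1,1]$ with at least $j+1$ support points. If
$$\delta\to0,\qquad\delta^j\bar a^T\to\infty,\qquad\delta^{j+1}\bar a^T\to0,$$
then
$$\bar a-K_T\ \to\ \alpha-j\Big(\bar a-\frac1{\bar a}\Big).$$
The same holds in probability for $\hat K_T$, for any choice of $N\ge d$.

*Proof.* Take $x_0=1$ and put $F_u(z)=1+\sum_ku_kz^{k+1}$, so that $p(a)=a^TF_u(1/a)$. The hypotheses give $T\to\infty$ and $\delta T\to0$. Thus $(a/\bar a)^T\to1$ uniformly on the support.

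*Step 1: the limit problem.* We minimize the cost (4) over the inputs for which $F_u$ vanishes to order at least $j+1$ at $1/\bar a$. For an input of finite cost, put
$$X(z)=\sum_k\bar x_kz^k,\qquad Y(z)=(1-\alpha z)X(z)=1+S^{-1/2}\sum_kv_kz^{k+1}.$$
The cost is $P+S(\|Y\|^2-1)$, where the norm is that of the Hardy space $H^2$. Since $F_u=(1-\bar az)X$, the constraint says that $Y$ vanishes to order at least $j$ at $1/\bar a$.

The function $\mathcal B(z)=(1-\bar az)/(1-z/\bar a)$ has modulus $\bar a$ on the unit circle. We can write $Y=\mathcal B^jZ$ with $Z\in H^2$ and $Z(0)=1$. Then $\|Y\|=\bar a^j\|Z\|\ge\bar a^j$, with equality only for $Z=1$. The minimizer $u^\star$ is therefore unique, and
$$X^\star(z)=\frac{\mathcal B(z)^j}{1-\alpha z},\qquad\bar a+u_0^\star=(X^\star)'(0)=\alpha-j\Big(\bar a-\frac1{\bar a}\Big). \tag{12}$$
Denote its cost by $V^\star$.

*Step 2: an upper bound.* Under $u^\star$, the state of model $a$ is
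$$x_k=a^kF_{u^\star}(1/a)-\sum_{l\ge k}u_l^\star a^{k-l-1}.$$
Over $0\le k\le T$, the first term has Euclidean norm $O(\delta^{j+1}\bar a^T)\to0$. The remaining term converges in $\ell^2$ to the trajectory of the true plant as $a\to\bar a$. Hence the finite horizon cost of $u^\star$ tends to $V^\star$ uniformly on the support. The minimum of (3) is thus at most $V^\star+o(1)$.

*Step 3: the limit of the optimizers.* Apply Lemma 2 to the polynomials of degree at most $j$ in $\xi$, for which $\chi$ is a constant. It suffices to treat a sequence of samples satisfying (5) with $\omega\to0$. Taking $\hat{\mathbb E}=\mathbb E$ covers $K_T$.

Let $\boldsymbol u=\Gamma+\Lambda\boldsymbol\eta$ minimize (3). Then $\hat{\mathbb E}|\boldsymbol u|^2$ is bounded, and by (5) so is $|\Gamma|$. From any subsequence, extract a further one with $\gamma_k\to u_k^\circ$ for each $k$.

For fixed $t$, the cost of the first $t$ stages in model $a$ is at least $1-O(\delta)$ times that in the true plant. The latter is a sum of squares of affine functions of $\boldsymbol\eta$. By (5) and Jensen's inequality, its empirical mean is at least $1-\omega$ times its value at $\Gamma$. Passing to the limit and then letting $t\to\infty$ shows that $u^\circ$ has cost at most $V^\star$.

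It remains to check that $u^\circ$ satisfies the constraint of Step 1. Since $\bar a>1$, Taylor's formula gives, uniformly in $T$,
$$F_{\boldsymbol u}(1/a)=\sum_{l=0}^jc_l(\boldsymbol u)\,\delta^l\xi^l+O\big(\delta^{j+1}(1+|\boldsymbol u|)\big),$$
where the Taylor coefficients $c_l$ at $\bar a$ are affine in $\boldsymbol u$. The terminal cost is bounded, so
$$\hat{\mathbb E}F_{\boldsymbol u}(1/a)^2=O(\bar a^{-2T})=o(\delta^{2j}).$$
The Taylor sum belongs to $\mathcal G$. By (5) and Jensen's inequality in $\boldsymbol\eta$,
$$\mathbb E\Big(\sum_{l=0}^jc_l(\Gamma)\delta^l\xi^l\Big)^2=o(\delta^{2j}).$$
The functions $1,\xi,\dots,\xi^j$ are linearly independent in $L^2$, so $c_l(\Gamma)\to0$ for $l\le j$. By dominated convergence, $c_l(u^\circ)=0$. Thus $u^\circ=u^\star$, and (12) completes the proof. ∎

If $\xi$ has infinite support, the limiting pole is a staircase function of $T\ln\bar a/\ln(1/\delta)$, with a step at each positive integer. The height of the steps depends neither on the weights nor on the distribution of $\xi$. The loop is unstable once $j(\bar a-1/\bar a)>1+\alpha$.

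### B. Fixed uncertainty

We next fix $\mu$ and let $T\to\infty$. For $s>1$ define
$$\kappa(s)=\frac{(s+1)^2}{4s},\qquad\sigma(s)=\frac{(s-1)^2}{2s}.$$
The interval $[-2,s+1/s]$ has length $4\kappa(s)$ and midpoint $\sigma(s)$. It is the image of the union of the unit circle and $[1,s]$ under $z\mapsto z+1/z$. The following lemma is the classical construction of Faber polynomials for this set.

**Lemma 6.** For $s>1$, $T\ge1$ and $x_0=1$, there is an input with $|u_k|\le2\kappa(s)^T$ whose disturbance-free states satisfy $|x_k|\le4(T+1)\kappa(s)^T$ for all $k\le T$ and all $a\in[-1,s]$.

*Proof.* Write $\kappa=\kappa(s)$. The monic Chebyshev polynomial $\mathcal C_T$ of $[-2,s+1/s]$ is bounded by $2\kappa^T$ on that interval. Expand
$$\mathcal C_T(z+1/z)=\sum_{l=-T}^Tc_lz^l .$$
Then $c_T=1$, and integration over the unit circle gives $|c_l|\le2\kappa^T$. Choose $u_k=c_{T-1-k}$, so that $p(z)=\sum_{l\ge0}c_lz^l$.

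For $a\in[1,s]$, removing the negative powers gives $|x_T|\le2(T+1)\kappa^T$. The bound then follows backwards from $|x_k|\le|x_{k+1}|+|u_k|$. For $|a|\le1$ it follows forwards from $|x_{k+1}|\le|x_k|+|u_k|$. ∎

**Theorem 7.** Let $\mu$ be supported on $I=[a_-,a_+]$, where $-1\le a_-\le1<a_+$. Suppose that $\mu$ dominates $c$ times the uniform distribution on $I$, for some $c>0$. Then, as $T\to\infty$,
$$K_T=\frac{(a_+-1)^2}{2a_+}\,T+O(\ln T).$$
If $N\ge T^4$, then $\hat K_T-K_T\to0$ in probability.

*Proof.* Write $\kappa=\kappa(a_+)$ and $\sigma=\sigma(a_+)$. Identify $(x_0,\boldsymbol u)$ with the polynomial (11), and define a Hilbert norm by $\|p\|^2=J_\mu(x_0,\boldsymbol u)$, extended to complex coefficients. The optimizer for $x_0=1$ is
$$p_T(z)=z^T-K_Tz^{T-1}+\cdots .$$
It is the monic polynomial of degree $T$ with least norm, so it is orthogonal to all polynomials of lower degree.

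*Step 1: the zeros are bounded.* We use Fejér's argument. If $\deg q<T$, the trajectory of $zq$ is that of $q$ advanced by one step, with last input zero. Comparing the two costs gives
$$\|zq\|\le L\|q\|,\qquad L^2=1+Q/Q_f+a_+^2. \tag{13}$$
If $p_T=(z-\zeta)q$, orthogonality gives $\|zq\|^2=\|p_T\|^2+|\zeta|^2\|q\|^2$. Hence every zero of $p_T$ satisfies $|\zeta|\le L$.

*Step 2: a uniform bound.* Lemma 6 gives $\|p_T\|^2\le CT^3\kappa^{2T}$. Expansion in Legendre polynomials shows that every polynomial $\varphi$ of degree at most $T$ satisfies
$$\max_I|\varphi|^2\le c^{-1}(T+1)^2\,\mathbb E|\varphi(a)|^2. \tag{14}$$
The terminal cost and (14) bound $p_T$ on $[1,a_+]$. The input cost bounds its coefficients, and hence its values on the unit disc. Consequently,
$$|p_T|\le CT^3\kappa^T\qquad\text{on }\ \mathcal K=\{|z|\le1\}\cup[1,a_+].$$

*Step 3: the second coefficient.* Outside $\mathcal K$, define an analytic function $\Phi$ by
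$$z+1/z=\sigma+\kappa(\Phi+1/\Phi),\qquad|\Phi|>1 .$$
Then $\kappa\Phi(z)=z-\sigma+O(1/z)$ at infinity. The function $h=p_T/(\kappa\Phi)^T$ is analytic outside $\mathcal K$, and $h(\infty)=1$. The maximum principle gives $|h|\le CT^3$.

By Step 1, $h$ has no zeros in $|z|>L$. There it has an analytic logarithm
$$\log h(z)=\frac{\sigma T-K_T}{z}+O(z^{-2}),\qquad\operatorname{Re}\log h\le\ln(CT^3).$$
Carathéodory's inequality states that $|g'(0)|\le2\sup\operatorname{Re}g$ for $g$ analytic in the unit disc with $g(0)=0$. Applied to $g(w)=\log h(L/w)$, it gives
$$|K_T-\sigma T|\le2L\ln(CT^3).$$

*Step 4: the SP.* By (14), Lemma 2 applies to the polynomials of degree at most $T$, with $\chi=(T+1)^2/c$ and $N\ge T^4$.

By (13) and the minimality of $p_T$, every monic $q$ of degree $T-1$ satisfies $\|q\|^2\ge V_T(1)/L^2$. The polynomial associated with $(0,\hat\Gamma-\Gamma^\star)$ has degree at most $T-1$, and its coefficient of $z^{T-1}$ is $K_T-\hat K_T$. Thus (6) gives $|\hat K_T-K_T|^2\le4\omega L^2\to0$. ∎

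The slope depends only on the largest pole in the support. In particular, $\mu$ may put probability $1-c$ on a stable true plant, with $c$ arbitrarily small. The closed-loop pole still tends to $-\infty$ at the same linear rate.

### C. The nested chance constraint

We now restore the constraint in (2), with
$$f(\boldsymbol x_+,\boldsymbol u)=\max\{\|\boldsymbol x_+\|_\infty,\|\boldsymbol u\|_\infty\}-b .$$
Let $b_T$ be the infimum of the bounds $b$ for which (2) is feasible. We use Pólya's inequality [18]: if $\pi$ is a monic polynomial of degree $D\ge1$, then $\{x\in\mathbb R:|\pi(x)|\le B\}$ has length at most $4(B/2)^{1/D}$.

**Theorem 8.** Let $\mu$ be supported in $[-1,\infty)$ and have a nonincreasing density on $(1,\infty)$. Let $0<\varepsilon_2<\mu((1,\infty))$, define $a_\varepsilon>1$ by $\mu((a_\varepsilon,\infty))=\varepsilon_2$, and put $\kappa=\kappa(a_\varepsilon)$. Suppose that $\eta_0$ is symmetric, $|\eta_0|\le\bar\eta$, and $\mathbb P(|\eta_0|\ge t)>2\varepsilon_1$ for some $t>0$. Then, for every $x_0$ and $T\ge2$,
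$$t\Big(\frac{\kappa^{T-1}}{T}-1\Big)\le b_T\le4(T+1)\big(|x_0|+T\bar\eta\big)\kappa^T .$$
In particular, $b_T^{1/T}\to(a_\varepsilon+1)^2/(4a_\varepsilon)>1$.

*Proof.* For the upper bound, use Lemma 6 with $s=a_\varepsilon$. Respond to $x_0$ with the input for horizon $T$. Respond to each $\eta_l$, from time $l+1$ on, with the input for horizon $T-l-1$, which is empty for $l=T-1$. The sum of these responses is a policy of the form (1). It meets the stated bound for all disturbances and all $a\le a_\varepsilon$.

For the lower bound, take a policy that is feasible with bound $b$. Let $E$ be the set of poles for which the inner probability in (2) is at least $1-\varepsilon_1$, so that $\mu(E)\ge1-\varepsilon_2$.

Fix $a\in E$. By the union bound, there is a disturbance sequence with $|\eta_0|\ge t$ that satisfies the constraint both before and after the sign of $\eta_0$ is reversed. Subtract the two trajectories and divide by $2\eta_0$. This gives $|\lambda_{k,0}|\le b/t$ and $|q(a)|\le b/t$, where
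$$q(z)=z^{T-1}+\sum_{k=1}^{T-1}\lambda_{k,0}z^{T-1-k}.$$
Thus $U=1+b/t$ bounds all $T$ coefficients of $q$, as well as its values on $E$.

Put $\psi(z)=z+1/z$ and $E_+=E\cap(1,\infty)$. There is a monic polynomial $\pi$ of degree $T-1$ with $q(z)+q(1/z)=\pi(\psi(z))$. It satisfies $|\pi|\le2TU$ on $[-2,2]\cup\psi(E_+)$. Pólya's inequality gives
$$4+\int_{E_+}\psi'(a)\,da\le4(TU)^{1/(T-1)}. \tag{15}$$

Let $\phi$ be the density of $\mu$ on $(1,\infty)$, and put $\tau=\psi'(a_\varepsilon)/\phi(a_\varepsilon)>0$. The function $\psi'-\tau\phi$ is nonpositive on $(1,a_\varepsilon]$ and nonnegative beyond it. Moreover, $\mu(E_+)\ge\mu((1,a_\varepsilon])$. Therefore
$$\int_{E_+}\psi'\ \ge\ \int_1^{a_\varepsilon}(\psi'-\tau\phi)+\tau\mu(E_+)\ \ge\ \int_1^{a_\varepsilon}\psi'=4\kappa-4 .$$
Together with (15), this yields $\kappa^{T-1}\le TU$, which is the lower bound. ∎

For any fixed $b$, Problem (2) thus becomes infeasible from every initial state as $T$ grows. The policy class causes this. Suppose the support lies in $[a_c-r,a_c+r]$ with $r<1$. Then the state feedback $u_k=-a_cx_k$ keeps
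$$|x_k|\le|x_0|+\frac{\bar\eta}{1-r}$$
for all models and all times. The two policy classes, equivalent for known dynamics [5], are here separated by a factor $\kappa^{T+o(T)}$.

## VI. Numerical example

Take $Q=R=Q_f=1$, and let $a$ be $1.99$ or $2.01$ with equal probability. The mean and the half-difference of the two predicted states evolve with the matrices
$$\begin{bmatrix}2&0.01\\0.01&2\end{bmatrix},\qquad\begin{bmatrix}1\\0\end{bmatrix},$$
starting from $(x_0,0)$, and all weights equal one. The Riccati recursion for this system gives the following gains, rounded to two decimals.

| $T$ | 2 | 4 | 6 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|---|---|
| $K_T$ | 1.50 | 1.62 | 1.64 | 1.88 | 2.78 | 3.09 | 3.12 |
| $2-K_T$ | 0.50 | 0.38 | 0.36 | 0.12 | −0.78 | −1.09 | −1.12 |

The controller is nearly optimal at $T=4$ and stabilizes neither model at $T=12$. The two plateaus agree with Theorem 5, which gives the poles $(3-\sqrt5)/2\approx0.382$ for $j=0$ and $-\sqrt5/2\approx-1.118$ for $j=1$.

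As a second example, let $a$ be uniform on $[0,3/2]$. The feedback $u_k=-3x_k/4$ stabilizes every model, while Theorem 7 gives $K_T=T/12+O(\ln T)$. With uniform disturbances, $\varepsilon_1<1/2$ and $\varepsilon_2=0.1$, Theorem 8 gives $b_T^{1/T}\to\kappa(1.35)\approx1.023$.

## VII. Conclusions and future work

For a plant with spectral radius $\rho>1$, disturbance-affine scenario MPC with a quadratic cost and inactive constraints is guaranteed to stabilize under $\delta$-accurate models only up to a horizon of about $\ln(1/\delta)/\ln\rho$. Beyond it, any gain can occur. For scalar plants we obtained exact asymptotics for broad classes of distributions, including cases where the true plant is stable, and an exponential lower bound for the nested chance constraint. These limits come from the policy class and persist with unlimited scenarios. For small uncertainty, pre-stabilization removes the loss of stability.

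Three cases remain open. For $\rho=1$, Theorem 3 gives a safe horizon that is polynomial in $1/\delta$, but we have not shown it to be sharp. In higher dimension, Theorem 4 is a worst-case statement, and the threshold for a typical bootstrap or posterior distribution is unknown. Finally, we have not treated disturbance scenarios computed as residuals of the sampled models, which are not independent of those models.
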